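# Recovering a generic treatment-effect index, up to a bounded list, under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained single-index regression of Park *et al.* (2021) uses randomization to separate a treatment-by-covariate interaction from an unspecified main effect. We show that in high dimension, nonlinearity of the link functions can do much of the same work. We allow unmeasured confounding and deterministic treatment assignment, and we model neither the main effect nor the propensity score. We assume $p$ independent sub-Gaussian covariates that are nondegenerate in each arm, a light-tailed baseline response, and a sample size $n=p^{\gamma+o(1)}$ with $\gamma>1$. The index must be generic: for each confounding mechanism, a small set of directions is excluded.

If some link is not a polynomial, modified estimating equations return a list of bounded length, one member of which has squared error of order $p/n$. For Gaussian covariates, smooth links and a uniformly distributed index, this rate is optimal even in a randomized trial, and we determine what confounding costs. Polynomial links of degree $d\ge3$ give the optimal rate $p/n+p^{1-d}$. For noninteger $\gamma$ between 2 and the degree of the links, we find the exact minimax constant: precisely the Hermite components of degree below $\gamma$ are lost. Finally, for nonpolynomial smooth links whose optimal treatment rule has finitely many thresholds, the list and a trial of $m$ patients give regret of order $m^{-1/2}+(p/n)^{1/2}$.

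**KEYWORDS**

individualized treatment rule, minimax risk, observational study, single-index model, treatment effect modifier

## 1 | INTRODUCTION

A central aim of precision medicine is to combine many weak treatment effect modifiers into one index that can guide treatment choice. Randomized trials are usually too small to estimate such an index from a large set of covariates. Observational databases are large enough, but their treatment assignments depend on prognosis in ways that are only partly recorded. In this paper we ask what a confounded study can reveal about the index.

Tian *et al.* (2014) showed that a linear interaction can be estimated in a trial without modeling the main effect. Park *et al.* (2021) extended this to several treatments and to unknown links on a common index. They also suggested a version for observational data that needs no propensity score, and noted that its estimates may be causally biased. Methods that remove this bias assume no unmeasured confounding, together with overlap and a consistent estimate of at least one nuisance function (eg, Liang and Yu, 2022). Even when all confounders are measured, the attainable accuracy depends on the smoothness of the nuisance functions (Kennedy *et al.*, 2024; Liu and Neykov, 2026). If these functions are unrestricted, uniformly consistent estimation is impossible for continuous covariates (Robins and Ritov, 1997) and requires very large samples for many discrete ones (Zeng *et al.*, 2024).

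Approaches to unmeasured confounding usually restrict the form of the bias. It may come from a linear factor model (Ćevid *et al.*, 2020), vanish at high spatial frequencies (Guan *et al.*, 2023), or belong to a parametric family that a trial can estimate (Kallus *et al.*, 2018). Agnostic single-index regression permits any bias, but its guarantee is proportional to the size of that bias (Wang *et al.*, 2024). The closest idea to ours is that causal coefficients are in generic position relative to the rest of the system. It is used in linear models by Kolesár *et al.* (2015) and by Janzing and Schölkopf (2018).

The main contribution of this paper is to show that genericity, combined with a nonlinear link, permits estimation at the rate of a randomized trial under bias of unrestricted form. A confounder can imitate an interaction along a different index, so the estimator returns a bounded list of candidates. For Gaussian covariates we obtain matching lower bounds, including the exact constant. We also show that linear and quadratic links do not suffice. The flexible links that distinguish the model of Park *et al.* (2021) from that of Tian *et al.* (2014) are therefore what makes the observational problem solvable.

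Several of our tools come from other areas. Lists play the same role in communication against a jammer who does not know the message (Hosseinigoki and Kosut, 2019). Resolving a list with a little trusted data follows Charikar *et al.* (2017). Harmonic expansions of single-index models are developed by Damian *et al.* (2024) and Joshi *et al.* (2025), and the loss of one polynomial degree at each integer power of $p$ parallels Ghorbani *et al.* (2021). Our first lemma is in the tradition of Hall and Li (1993) and Leeb (2013).

## 2 | SINGLE-INDEX MODELS WITH CONFOUNDING

We observe $n$ independent copies of covariates $X\in\mathbb R^p$, a treatment $T\in\{1,\dots,L\}$ and a response

$$Y=W+f_T(\alpha_0^\top X),\qquad \|\alpha_0\|=1. \tag{1}$$

The baseline response $W$ is unobserved, and the links $f_1,\dots,f_L$ are unknown. The model of Park *et al.* (2021) has $W=\mu(X)+\epsilon$ and a randomized $T$. Here the joint law of $(X,T,W)$, which we call the *study law*, is arbitrary apart from the regularity conditions in Section 3.3. In particular, $E(W\mid X,T)$ may depend on $T$ in any way, and $P(T=t\mid X)$ may equal zero or one.

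Model (1) covers potential outcomes $Y^{(t)}=\mu(X)+f_t(\alpha_0^\top X)+\epsilon^{(t)}$ in which treatment choice depends on the errors $\epsilon^{(t)}$. Write $\pi_t=P(T=t)$. The constraint $\sum_t\pi_tf_t=0$ of the original model is allowed but not needed, so the links may also share a prognostic component.

Let $Z$ be standard normal, let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and put $c_{tk}=E\{f_t(Z)h_k(Z)\}$. The *degree* $d$ of the model is the supremum of those $k$ for which some $c_{tk}\neq0$. Thus $d=\infty$ unless all links are polynomials. Define

$$I_{D,K}=\sum_{t=1}^L\pi_t\sum_{D<k\le K}k\,c_{tk}^2. \tag{2}$$

In a trial with Gaussian covariates and standard normal errors, the Fisher information for each direction of the index is $I_{0,\infty}=\sum_t\pi_tE\{f_t'(Z)^2\}$. Expression (2) is the part carried by degrees $D+1$ to $K$.

## 3 | ESTIMATION

### 3.1 | Equations for fitting the model

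For Gaussian $X$ and unit vectors $\alpha,\alpha'$, the variables $h_k(\alpha^\top X)$ and $h_k(\alpha'^\top X)$ have correlation $(\alpha^\top\alpha')^k$. A fixed bias function can therefore resemble very few of them when $k$ is large. This suggests fitting the whole link, but using only its high-degree part to locate the index.

Let $\tilde X=\sqrt p\,X/\|X\|$, with $\tilde X=(1,\dots,1)^\top$ if $X=0$. Let $\nu$ be the law of $\sqrt p$ times one coordinate of a uniform unit vector. Let $q_0,q_1,\dots$ be its orthonormal (Gegenbauer) polynomials, with positive leading coefficients. Fix integers $D<K<J$ and a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a unit vector $\beta$ and coefficients $\theta=(\theta_{tl})$, put

$$g_t=\sum_{l=0}^J\theta_{tl}h_l,\qquad \psi_t=\sum_{k=D+1}^K\theta_{tk}q_k,\qquad e=\chi\!\left(\frac{\beta^\top X}{\log p}\right)\{Y-g_T(\beta^\top X)\}.$$

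Write $\mathbb P_n$ for the sample mean and $1_t$ for the indicator of $T=t$. We solve

$$\mathbb P_n\{1_t\,e\,q_j(\beta^\top\tilde X)\}=0\qquad(t=1,\dots,L;\ j=0,\dots,J), \tag{3}$$

$$\mathbb P_n\{e\,\psi_T'(\beta^\top\tilde X)\tilde X\}=0. \tag{4}$$

**Remark 1.** Equations (3) and (4) correspond to the link step and the index step of Park *et al.* (2021). The essential change is that degrees $0,\dots,D$ are deleted from the link in the modified regressor $g_T'(\beta^\top X)X$.

### 3.2 | A list estimator of the index

For a small constant $\tau>0$, call a solution $(\beta,\theta)$ of (3) and (4) a *candidate* if

$$\|\theta\|\le\frac1\tau,\qquad \|\beta\|_\infty\le\frac1{\log p},\qquad \mathbb P_n\left\{\chi\!\left(\frac{\beta^\top X}{\log p}\right)g_T'(\beta^\top X)\psi_T'(\beta^\top\tilde X)\right\}\ge\tau. \tag{5}$$

The estimator $\mathcal L$ is any maximal set of candidates whose directions are at least $\tau$ apart.

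### 3.3 | Rate of convergence and optimality of the estimator

We let $p\to\infty$. The links, the probabilities $\pi_t>0$, and the constants $\sigma>0$ and $B\ge\max(2,2\sigma)$ stay fixed.

**Assumption 1.** The coordinates of $X$ are independent, with mean zero, variance one and $E\exp(X_j^2/B^2)\le2$. We set $a_0=1$ if $X$ is Gaussian and $a_0=1/2$ otherwise.

**Assumption 2.** For each $t$, $\operatorname{cov}(X\mid T=t)\succeq I_p/B$ and $\operatorname{var}(W\mid T=t)\le\sigma^2$. Also, $E\exp(|W|/B)\le2$.

**Assumption 3.** The index $\alpha_0$ is drawn once, independently of the triples $(X_i,T_i,W_i)$. Its density with respect to the uniform law on the sphere is at most $\exp(Bp^a)$, where $0\le a<a_0$ is fixed. This density may depend on the study law.

**Assumption 4.** The links are continuous and of polynomial growth.

**Assumption 5.** $\log n/\log p\to\gamma\in(1,\infty)$.

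Assumption 1 allows binary, ordinal and continuous covariates. The covariance condition in Assumption 2 replaces overlap. For Gaussian $X$ it holds under every assignment mechanism once $B$ is large, because $v^\top X$ has a bounded density within each arm for every unit $v$.

Assumption 3 is the identifying condition. Some restriction of this kind is necessary, since $W=-f_T(\alpha_0^\top X)$ would erase the interaction. It also has a frequentist reading, obtained by taking $\alpha_0$ uniform on the set of directions where the estimator fails. For each study law, each error probability and all large $p$, that set has measure below $\exp(-Bp^a)$.

All upper bounds below are uniform over the study laws and densities allowed by the assumptions.

**Theorem 1.** *Under Assumptions 1–5, let $2\le D<K$ satisfy $(a_0-a)(D+1)>1$ and $I_{D,K}>0$. For every sufficiently large $J$, and then every sufficiently small $\tau$, there is a constant $\ell$ with the following property. With probability tending to one, $\mathcal L$ has at most $\ell$ members and contains a pair $(\hat\beta,\hat\theta)$ such that*

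$$\|\hat\beta-\alpha_0\|^2=O_P\left(\frac pn+p^{\,1-(a_0-a)(D+1)}\right) \tag{6}$$

*and $\hat\theta_{tl}\to c_{tl}$ in probability for all $t$ and $1\le l\le J$. In particular, if $d=\infty$, then $D$ and $K$ can be chosen so that $\|\hat\beta-\alpha_0\|^2=O_P(p/n)$.*

Thus the fitted coefficients of the links are also free of confounding in the limit, except for the intercepts.

To discuss optimality, call a link *smooth* if it has derivatives of all orders, each of polynomial growth. A *procedure* is any map from the data to a list of unit vectors. Its *error* is the smallest value of $\|\beta-\alpha_0\|^2$ on the list. In the lower bounds of the next theorem, the procedure may know the links and may return $\exp\{o(p)\}$ vectors.

**Theorem 2.** *Let $X$ be standard Gaussian, let $\alpha_0$ be uniform, and let the links be smooth with $3\le d\le\infty$. Suppose that Assumptions 2 and 5 hold.*

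*(a) Put $r_n=p/n+p^{1-d}$, with $r_n=p/n$ if $d=\infty$. For suitable tuning constants, $\mathcal L$ has bounded length with probability tending to one, and its error is $O_P(r_n)$. Conversely, there is $c>0$ such that, for large $p$, every procedure has error above $cr_n$ with probability at least $1/2$ under some study law. The lower bound $cp/n$ holds even in a randomized trial with no main effect.*

*(b) Suppose that $2<\gamma<d$ and that $\gamma$ is not an integer. Put*

$$v_n=\frac{p\,\sigma^2}{n\sum_t\pi_t\sum_{k>\gamma}k\,c_{tk}^2}. \tag{7}$$

*For every $\eta\in(0,1)$ there are tuning constants such that, with probability tending to one, $\mathcal L$ has bounded length and error at most $(1+\eta)v_n$. Conversely, for every procedure there is a sequence of study laws under which the error exceeds $(1-\eta)v_n$ with probability tending to one.*

The restriction $d\ge3$ cannot be dropped.

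**Proposition 1.** *Let $X$ be standard Gaussian, let $\alpha_0$ be uniform, and let $d\le2$. Suppose that the true links are $z\mapsto f_t(sz)$ for an unknown $s\in[1/2,2]$, and that $\sigma$ and $B$ are large enough in terms of the $f_t$. Fix $\ell$. For large $p$ and any $n$, every procedure returning at most $\ell$ vectors has error at least $(4\ell)^{-2}$ with probability at least $1/2$, for some $s$ and some study law satisfying Assumption 2.*

The proofs are in Sections A.1–A.5 of the Supporting Information.

### 3.4 | An illustration of the role of nonlinearity

Take Gaussian $X$, two equally likely arms independent of $X$, and links $f_t=(-1)^tf$, where $f$ is smooth with Hermite coefficients $c_k$. Let $W=(-1)^Tu^\top X$ for a fixed unit vector $u$. Profile least squares then maximizes

$$(c_1\beta^\top\alpha_0+\beta^\top u)^2+\sum_{k\ge2}c_k^2(\beta^\top\alpha_0)^{2k}.$$

For uniform $\alpha_0$, the norm of the tangential gradient at $\alpha_0$ tends to $2|c_1|$. Least squares is therefore inconsistent when $c_1\ne0$, even for a generic index. The whole defect lies in the first term, which (4) discards.

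Park *et al.* (2021) illustrate their criterion with a linear link and a cosine link. Proposition 1 applies to the first. For the second, $c_k^2=1/(e\,k!)$ for even $k\ge2$, and the odd coefficients vanish. The rate is then $p/n$ for every $\gamma>1$. For noninteger $\gamma$, the fraction of the trial information retained in (7) is $1-1/\sinh 1\approx0.15$ if $2<\gamma<4$, and about $0.007$ if $4<\gamma<6$.

## 4 | APPLICATION TO INDIVIDUALIZED TREATMENT RULES

Suppose that we also have an independent randomized trial of $m$ patients. It follows (1) with the same covariate law, links and index. Its baseline response has bounded second moment, and treatment is independent of $(X,W)$, with fixed known probabilities $\pi'_t>0$.

The regret of a rule $\mathcal D$ is $E\{\max_tf_t(\alpha_0^\top X)-f_{\mathcal D(X)}(\alpha_0^\top X)\}$. Consider the rules that are step functions of $\beta^\top x$ with at most $\kappa$ thresholds, where $\beta$ ranges over the directions in $\mathcal L$. Let $\hat{\mathcal D}$ maximize the trial average of $Y1\{T=\mathcal D(X)\}/\pi'_T$ over these rules, as in Kitagawa and Tetenov (2018).

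**Corollary 1.** *Suppose that Assumptions 1–5 hold, the links are smooth, $d=\infty$, and $\mathcal L$ is tuned to attain the rate $p/n$. Suppose also that some step function with at most $\kappa$ thresholds selects a maximizer of $f_t(z)$ for every $z$.*

*(a) The regret of $\hat{\mathcal D}$ is $O_P\{m^{-1/2}+(p/n)^{1/2}\}$.*

*(b) If $X$ is Gaussian, no treatment is optimal for every $z$, and $m\to\infty$ at any rate, then $\hat{\mathcal D}$ uses the direction $\pm\hat\beta$ of Theorem 1 with probability tending to one.*

*(c) If $X$ is Gaussian, $\alpha_0$ is uniform, the trial baseline is independent $N(0,\sigma^2)$ noise, and $m=o(p)$, then no rule based on the trial alone improves on the best single treatment by more than $o(1)$ in expectation.*

The observational study thus supplies the $p$-dimensional part of the rule. The trial only has to choose a member of the list and locate the thresholds.

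## 5 | DISCUSSION

For a generic index and a nonpolynomial link, confounding of unrestricted form leaves the rate $p/n$ unchanged, at the price of a bounded list. In the setting of Theorem 2(b), its effect on the constant is exactly to remove the Hermite components of degree below $\log n/\log p$.

The results have several limitations. Assumption 3 is not plausible if prescribers already know the index and assign treatment by it. It is most plausible for a new biosignature made of many weak modifiers, and it excludes exactly sparse indices. The covariates must be independent, possibly after a known linear transformation. The tuning constants depend on the strength of the high-degree part of the links. The bound on the list length is not explicit, and Section 3.4 shows that the loss in the constant can be large. We have not given a polynomial-time algorithm for finding all candidates, nor confidence intervals for individual coefficients.

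## SUPPORTING INFORMATION

### A.1 | Notation and an asymptotic independence lemma

We argue along an arbitrary sequence of admissible study laws and densities, which gives the stated uniformity. The symbol $E$ averages over one triple $O=(X,T,W)$ and an independent $Z$, with all directions held fixed. The symbol $\mathsf E$ averages over random directions. Constants $C$ do not depend on $p$. Write

$$r=\|X\|/\sqrt p,\qquad z=\alpha_0^\top X,\qquad \tilde z=\alpha_0^\top\tilde X,\qquad \Pi=I_p-\alpha_0\alpha_0^\top,\qquad \varepsilon=p^{-(a_0-a)/2}.$$

Thus $z=r\tilde z$. We use three standard facts (see Vershynin, 2018, Chapters 2 and 3).

First, $\sqrt p(r-1)$ and $v^\top X$, for unit $v$, have bounded sub-Gaussian norms. So does $v^\top\tilde X$, because $|v^\top\tilde X|\le\sqrt p$ and $P(r<1/2)\le2e^{-p/C}$.

Second, each moment of $\nu$ differs from that of $Z$ by $O(1/p)$. Hence the coefficients of $q_j-h_j$ are $O(1/p)$ for fixed $j$.

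Third, a uniform $\alpha$ satisfies $P(|v^\top\alpha|>x)\le2e^{-px^2/2}$. Assumption 3 therefore gives $\|\alpha_0\|_\infty=o_P(1/\log p)$ and $\sup_{\|v\|=1}\mathsf E|v^\top\alpha_0|\to0$.

**Lemma 1.** *Let $w,u,v$ be random vectors of norm at most one, independent of $O$, with $w^\top u=w^\top v=0$. Suppose that $\|w\|_\infty\to0$ in probability and $\sup_{\|y\|=1}\mathsf E|y^\top w|\to0$. Let $\xi$ be a function of $O$ alone with $E\xi^2\le C$, and let $\phi$ be a fixed continuous function of polynomial growth. Then, in probability,*

$$E\{\xi\,\phi(w^\top X,u^\top X,v^\top X)\}-E\{\xi\,\phi(\|w\|Z,u^\top X,v^\top X)\}\to0.$$

*Proof.* First consider deterministic bounded vectors $w,y_1,\dots,y_5$ with $\|w\|_\infty\to0$ and $w^\top y_i\to0$. Let $S$ be the set of coordinates at which some $y_i$ exceeds $\|w\|_\infty^{1/2}$ in absolute value. Then $|S|\le C/\|w\|_\infty$, so $\|w_S\|\to0$.

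The parts of the six linear forms outside $S$ are independent of $X_S$ and satisfy Lindeberg's condition. In every subsequential limit, $w^\top X$ is therefore normal and independent of $(y_i^\top X)_{i\le5}$. All moments are bounded, so expectations of continuous functions of polynomial growth converge as well.

Now let $F=\phi(w^\top X,u^\top X,v^\top X)-E_Z\phi(\|w\|Z,u^\top X,v^\top X)$. Define $F'$ in the same way from an independent copy $(w',u',v')$ and the same $X$. With $s$ the sign of $E(\xi F)$, the Cauchy–Schwarz inequality gives

$$\mathsf E|E(\xi F)|=E\{\xi\,\mathsf E(sF)\}\le C\{\mathsf E|E(FF')|\}^{1/2}.$$

The inner products of $w$ with $u,v,w',u',v'$ tend to zero in probability. By the first part, $E(FF')\to0$ in probability. It is also bounded, which completes the proof. ∎

### A.2 | Bounds on the confounding bias

Put $\nu'(dy)=(1-y^2/p)\nu(dy)$.

**Lemma 2.** *Let $k\ge1$ be fixed, and let $\phi(y,O)$ satisfy $E\int\phi(y,O)^2\nu(dy)\le C$.*

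*(a) If $\phi(\cdot,O)$ is always orthogonal in $L^2(\nu)$ to the polynomials of degree below $k$, then $E\phi(\tilde z,O)=O_P(\varepsilon^k)$.*

*(b) If $\phi(\cdot,O)$ is always orthogonal in $L^2(\nu')$ to the polynomials of degree below $k-1$, then $\|\Pi E\{\phi(\tilde z,O)\tilde X\}\|=O_P(\sqrt p\,\varepsilon^k)$.*

*Proof.* The identities for spherical harmonics used here are in Atkinson and Han (2012, Chapters 2 and 3). Norms $\|\cdot\|_q$ refer to the uniform law on the sphere.

(a) Expand $\phi(y,O)=\sum_{j\ge k}\phi_j(O)q_j(y)$. The function $F_j(\alpha)=E\{\phi_j(O)q_j(\alpha^\top\tilde X)\}$ is a spherical harmonic of degree $j$. Let $O'$ be an independent copy of $O$, and put $\rho=\tilde X^\top\tilde X'/p$ and $Q_j(\rho)=q_j(\sqrt p\rho)/q_j(\sqrt p)$. The Funk–Hecke formula gives

$$\|F_j\|_2^2=E\{\phi_j(O)\phi_j(O')Q_j(\rho)\}\le\lambda_jE\phi_j^2,$$

where $\lambda_j$ is the operator norm of the kernel $Q_j(\rho)$. We claim that

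$$\sup_{i\ge j}\lambda_i\le(Cj/p)^{a_0j}\qquad(j\ge1). \tag{A.1}$$

For Gaussian $X$, the addition theorem shows that $1/\lambda_j$ is the dimension of the space of harmonics of degree $j$. This dimension increases with $j$ and is at least $\binom{p+j-2}{j}\ge\{p/(2j)\}^j$.

In general, Laplace's representation gives $Q_i(\rho)=E_U\{\rho+\sqrt{-1}\,(1-\rho^2)^{1/2}U\}^i$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The base has modulus at most one, so $|Q_i(\rho)|\le E_U(\rho^2+U^2)^{j/2}$ for $i\ge j$. Both $\sqrt p\rho$ and $\sqrt pU$ have bounded sub-Gaussian norms. The bound $\lambda_i\le\{EQ_i(\rho)^2\}^{1/2}$ now proves (A.1).

Beckner's (1992) inequality states that $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for every harmonic $F$ of degree $j$ and every $q\ge2$. Put $b=Bp^a$ and $q=2+b/j$. Under Assumption 3,

$$\mathsf E|F_j(\alpha_0)|\le e^{b/q}\|F_j\|_q\le Ce^j(1+b/j)^{j/2}(Cj/p)^{a_0j/2}\le\{C(j+b)p^{-a_0}\}^{j/2}.$$

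For $j\le j_0=k+\lceil b\rceil$ this is at most $(C\varepsilon)^j$, and these terms sum to $O(\varepsilon^k)$. For the remaining terms, orthogonality and (A.1) give

$$\mathsf E\Big|\sum_{j>j_0}F_j(\alpha_0)\Big|\le Ce^{b/2}(Cj_0/p)^{a_0j_0/2}\le(C\varepsilon)^{j_0}.$$

(b) The derivatives $q_j'$, $j\ge1$, form an orthogonal basis of $L^2(\nu')$, with $p\int q_j'^2\,d\nu'=j(j+p-2)$. Expand $\phi=\sum_{j\ge k}\phi_jq_j'$, so that $\sum_jj(j+p-2)E\phi_j^2\le Cp$. Define $F_j$ from these coefficients as in (a).

The vector in question is $\sum_j\nabla_SF_j(\alpha_0)$, where $\nabla_S$ is the tangential gradient. These vector fields are mutually orthogonal, and

$$\|\nabla_SF_j\|_2^2=j(j+p-2)\|F_j\|_2^2\le\lambda_j\,j(j+p-2)E\phi_j^2.$$

The Euclidean gradient of the homogeneous extension of $F_j$ is pointwise at least as long as $\nabla_SF_j$. Its coordinates are harmonics of degree $j-1$, and its squared $L^2$ norm is $j(2j+p-2)\|F_j\|_2^2$. By Beckner's and Minkowski's inequalities, $\|\nabla_SF_j\|_q\le\sqrt2(q-1)^{j/2}\|\nabla_SF_j\|_2$. The summation in (a) therefore applies, with an extra factor $\sqrt p$. ∎

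Call a quantity *negligible* if its norm is $O_P(1/n)$.

**Lemma 3.** *There is an integer $N$, depending only on $\gamma$ and $a_0-a$, such that $\varepsilon^N=O(1/n)$ and the following holds. Let $P$ be a polynomial of fixed degree $j$ with bounded coefficients. Let $\phi$ be a fixed function of polynomial growth with $E\{\phi(Z)Z^i\}=0$ for $0\le i\le j+N$. Then $E\{1_t\phi(z)P(\tilde z)\}$ and $\Pi E\{1_t\phi(z)P(\tilde z)\tilde X\}$ are negligible.*

*Proof.* Choose $k$ with $\sqrt p\,\varepsilon^k=O(1/n)$. The event $|r-1|>p^{-2/5}$ contributes less than any power of $p$, so we may discard it. For other $r$, the image of $\nu$ under multiplication by $r$ has a density with respect to the standard normal law. That density is a bounded constant times

$$\exp\left\{\frac{y^2}2+\frac{p-3}2\log\Big(1-\frac{y^2}{pr^2}\Big)\right\}.$$

On $|y|\le p^{1/10}$ the exponent is $O(p^{-1/5})$. Taylor expansion of the logarithm and the exponential approximates the density there, to within $O(1/n)$, by a polynomial with bounded coefficients. Its degree $N_1$ depends only on $\gamma$. The range $|y|>p^{1/10}$ contributes less than any power of $p$ under either law.

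Take $N=N_1+k+2$. Then $\int\phi(ry)P_1(y)\nu(dy)=O(1/n)$ for every polynomial $P_1$ with bounded coefficients and degree at most $j+k+2$. Hence the projection of $\phi(r\,\cdot)P$ on the polynomials of degree below $k$, in either $L^2(\nu)$ or $L^2(\nu')$, has coefficients $O(1/n)$. Its contribution is negligible, and Lemma 2 applies to the remainder. ∎

### A.3 | Proof of Theorem 1

Take $J\ge K+2N+N^2$. Let $m_t=E(X\mid T=t)$ and $S_t=\operatorname{cov}(X\mid T=t)$. Both $\|m_t\|$ and the operator norm of $S_t$ are bounded. Let $M=(M_{tj})$ denote the left sides of (3), and put

$$G_{tk}=\mathbb P_n\{1_t\,e\,q_k'(\beta^\top\tilde X)(\tilde X-m_t)\},\qquad G=\sum_t\sum_{k=D+1}^K\theta_{tk}G_{tk}.$$

When $M=0$, the residual in each arm is empirically orthogonal to all polynomials in $\beta^\top\tilde X$ of degree at most $J$. In that case the terms $m_t$ can be dropped, $G$ equals the left side of (4), and $\beta^\top G=0$.

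**Step 1: Uniform approximation.** A bar denotes the result of replacing $\mathbb P_n,\chi,\tilde X,q_j$ by $E,1,X,h_j$. We claim that $M$, $G_{tk}$, their first derivatives in operator norm, and the last statistic in (5) differ from their barred versions by $o_P(1)$. This holds uniformly over $\|\beta\|\le1$ and $\|\theta\|\le1/\tau$, with probability bounds that are uniform in $\alpha_0$ and the study law.

Except with probability smaller than any power of $p$, all observations have $1/2\le r\le2$ and $|Y|\le(\log p)^C$. Insert the indicator of these conditions into each summand. When tested against unit vectors $u$ and $v$, each summand is then bounded by $(\log p)^C(1+|u^\top X|)(1+|v^\top X|)$. It is also $p^C$-Lipschitz in $(\beta,\theta,u,v)$.

Bernstein's inequality on a net of size $\exp(Cp\log p)$ bounds the deviation from the mean by $(\log p)^C\sqrt{p/n}\to0$. Hölder's inequality and the facts in Section A.1 justify the other replacements, which proves the claim.

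Hölder's inequality also bounds the first two derivatives of the barred functions on bounded sets of $(\beta,\theta)$.

**Step 2: A unique solution near the truth.** Put $W^\circ=W-E(W\mid T)$ and $R_t=f_t-\sum_{l\le J}c_{tl}h_l$. Let $\theta^*_{t0}=c_{t0}+E(W\mid T=t)$, and let $\theta^*_{tl}=c_{tl}$ for $l\ge1$. The untruncated residual at $(\alpha_0,\theta^*)$ is $e^*=W^\circ+R_T(z)$.

Apply Lemma 1 with $w=\alpha_0$ and $\xi=1_t$ or $1_tW^\circ$. We may choose $u$ and $v$ as measurable functions of $\alpha_0$ that nearly maximize the error, so the conclusions are uniform over unit $u,v\perp\alpha_0$. At $(\alpha_0,\theta^*)$ we obtain, up to $o_P(1)$,

$$\bar M_{tj}=0,\qquad u^\top\bar G_{tk}=0,\qquad \frac{\partial\bar M_{tj}}{\partial\theta_{tl}}=-\pi_t1\{j=l\},\qquad u^\top\frac{\partial\bar G_{tk}}{\partial\theta_{tl}}=0,$$

$$u^\top(\partial_\beta\bar G_{tk})v=E\big[1_t\{e^*h_k''(z)-g_t'(z)h_k'(z)\}\,u^\top(X-m_t)\,v^\top X\big]=-\pi_tk\,c_{tk}\,u^\top S_tv.$$

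Here we used $h_k'=\sqrt k\,h_{k-1}$ and the orthogonality of $R_t$ to polynomials of degree at most $J$. We also used $Eh_k'(Z)=Eh_k''(Z)=0$, which requires $k\ge3$.

Write $\beta=(1-\|\delta\|^2)^{1/2}\alpha_0+\delta$ with $\delta\perp\alpha_0$, and put $\Phi(\delta,\theta)=(\Pi G,M)$. Since $M=0$ implies $\beta^\top G=0$, the zeros of $\Phi$ with $\|\delta\|<1$ are exactly the solutions of (3) and (4) in this hemisphere. We have $\Phi(0,\theta^*)=o_P(1)$. Near this point, the derivative of $\Phi$ is within $C(\|\delta\|+\|\theta-\theta^*\|)+o_P(1)$ of

$$\mathcal J=\begin{pmatrix}-H&0\\ \partial_\delta\bar M(0,\theta^*)&-\operatorname{diag}(\pi_tI_{J+1})\end{pmatrix},\qquad H=\sum_t\pi_t\sum_{k=D+1}^Kk\,c_{tk}^2\,\Pi S_t\Pi.$$

On $\alpha_0^\perp$ the eigenvalues of $H$ are at least $I_{D,K}/B$, so $\mathcal J^{-1}$ is bounded. With probability tending to one, $y\mapsto y-\mathcal J^{-1}\Phi(y)$ is therefore a contraction of a ball around $(0,\theta^*)$. The radius of this ball is fixed and does not depend on $\tau$. The ball contains exactly one zero $(\hat\delta,\hat\theta)$, at distance $o_P(1)$ from its center. Let $\hat\beta$ be the corresponding direction.

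Suppose that $\|\beta-\alpha_0\|\le2\tau$. Then (3) is a linear system for $\theta$ whose matrix is within $C\tau+o_P(1)$ of an invertible diagonal matrix. Its solution is within $C\tau+o_P(1)$ of $\theta^*$. For small $\tau$, it follows that $(\hat\beta,\hat\theta)$ is the only solution with $\|\beta-\alpha_0\|\le2\tau$.

Let $\theta^\circ$ solve (3) at $\beta=\alpha_0$, so that $\theta^\circ=\theta^*+o_P(1)$. Put $U=\Pi G(\alpha_0,\theta^\circ)$. Integrating the derivative of $\Phi$ from $(0,\theta^\circ)$ to $(\hat\delta,\hat\theta)$ gives

$$\hat\delta=H^{-1}U+o_P(\|U\|). \tag{A.2}$$

**Step 3: The size of $U$.** At $\beta=\alpha_0$, the cutoff equals one for all observations with probability tending to one. Fix $t$ and $k\in(D,K]$. For $0\le j,l\le J$, define

$$A_{jl}=E\{1_tq_j(\tilde z)h_l(z)\},\qquad V_l=\Pi E\{1_th_l(z)q_k'(\tilde z)\tilde X\},$$

$$y^W_j=E\{1_tW^\circ q_j(\tilde z)\},\qquad y^R_j=E\{1_tR_t(z)q_j(\tilde z)\}.$$

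All these quantities are bounded. Their sample versions differ from them by $O_P(n^{-1/2})$ for the scalars and by $O_P(\sqrt{p/n})$ for the vectors. Hence $\theta_t^\circ-\theta_t^*=A^{-1}(y^W+y^R)+O_P(n^{-1/2})$, and

$$\Pi G_{tk}(\alpha_0,\theta^\circ)=\Pi\,\mathbb P_n\{1_te^*q_k'(\tilde z)\tilde X\}-\sum_l\{A^{-1}(y^W+y^R)\}_lV_l+o_P(\sqrt{p/n}). \tag{A.3}$$

By Lemmas 2(b) and 3, the mean of the first term is $O_P(\sqrt p\,\varepsilon^k+1/n)$.

*The term involving $y^W$.* Since $h_l(r\,\cdot)$ has degree at most $l$, Lemma 2 gives

$$y^W_j=O_P(\varepsilon^j),\qquad A_{jl}=O_P(\varepsilon^{j-l})\quad(j>l),\qquad \|V_l\|=O_P(\sqrt p\,\varepsilon^{k-l})\quad(l<k).$$

Centering $q_j(\cdot)h_l(r\,\cdot)$ under $\nu$ and applying Lemma 2(a) also gives $A=\pi_tI+O_P(\varepsilon)$.

The matrix with entries $\varepsilon^{l-j}A_{jl}$ is therefore, up to $o_P(1)$, lower triangular with diagonal $\pi_t$ and entries $O_P(1)$. Its inverse is $O_P(1)$, so $(A^{-1}y^W)_l=O_P(\varepsilon^l)$. Using $\|V_l\|\le C$ for $l\ge k$, we conclude that $\sum_l(A^{-1}y^W)_lV_l=O_P(\sqrt p\,\varepsilon^k)$.

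*The term involving $y^R$.* By Lemmas 2(a) and 3, $A_{jl}$ is negligible when $|j-l|>N$. Moreover,

$$A^{-1}=\pi_t^{-1}\sum_{i<N}(I-A/\pi_t)^i+O_P(\varepsilon^N).$$

Thus $(A^{-1})_{lj}$ is negligible when $|j-l|>N^2$. Lemma 3 shows that $y^R_j$ is negligible for $j\le J-N$, and that $V_l$ is negligible for $l>K+N$. By the choice of $J$, every product $V_l(A^{-1})_{lj}y^R_j$ contains a negligible factor.

Multiplying (A.3) by $\theta^\circ_{tk}=c_{tk}+o_P(1)$ and summing gives

$$U=(\mathbb P_n-E)\Xi+o_P(\sqrt{p/n})+O_P(\sqrt p\,\varepsilon^{D+1}),\qquad \Xi=e^*\sum_{k=D+1}^Kc_{Tk}q_k'(\tilde z)\,\Pi\tilde X. \tag{A.4}$$

Since $E\|\Xi\|^2\le Cp$, (A.2) and (A.4) prove (6).

The bound (6) decreases as a power of $p$, so $\|\hat\beta\|_\infty\le1/\log p$ with probability tending to one. By Step 1 and Lemma 1, the last statistic in (5) tends to $I_{D,K}$ at $(\hat\beta,\hat\theta)$. This pair is therefore a candidate when $\tau$ is small. By maximality, some direction in $\mathcal L$ is within $\tau$ of $\hat\beta$. By the uniqueness in Step 2, that member is $(\hat\beta,\hat\theta)$ itself.

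**Step 4: The length of the list.** By Step 1, there is a deterministic sequence $\eta_p\to0$ such that, with probability tending to one, every candidate satisfies the barred versions of (3)–(5) to within $\eta_p$. We show that $\tau$-separated sets of such approximate solutions have bounded size for large $p$, uniformly in $\alpha_0$ and the study law.

Suppose not. Along a subsequence, we can then fix study laws, indices $\alpha_0$ and separated sets of size $N_p\to\infty$. Draw $(\beta,\theta)$ uniformly from the set, and put $\Gamma=\mathsf E\beta\beta^\top$. Choose $\lambda\to0$ so slowly that $\lambda\log p\to\infty$ and $(1+4/\tau)^{1/\lambda}=o(N_p)$.

Let $u$ be the projection of $\beta$ on the span of the eigenvectors of $\Gamma$ with eigenvalue above $\lambda$. This span has dimension at most $1/\lambda$. Put $w=\beta-u$. Members with $\|w\|<\tau/4$ have $\tau/2$-separated projections, so there are at most $(1+4/\tau)^{1/\lambda}$ of them. Hence

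$$\|w\|\ge\tau/4\quad\text{with probability tending to one.} \tag{A.5}$$

We have $\mathsf E(y^\top w)^2\le\lambda$ for every unit $y$. Also, $u=\Gamma y$ for some $y$ of norm at most $1/\lambda$. Therefore $\|u\|_\infty\le1/(\lambda\log p)$, and $\|w\|_\infty\to0$. Since $\alpha_0$ is now deterministic, Lemma 1 applies with $\xi=1_t$ and $\xi=1_tY$. By linearity, it covers polynomials whose bounded coefficients depend on $(\beta,\theta)$.

Take the inner product of the barred equation (4) with $w$. Replace $w^\top X$ by $\|w\|Z$ using Lemma 1, integrate by parts in $Z$, and reverse the replacement. This gives

$$\|w\|^2\,E\big[\{Y-g_T(\beta^\top X)\}\bar\psi_T''(\beta^\top X)-g_T'(\beta^\top X)\bar\psi_T'(\beta^\top X)\big]=o_P(1).$$

The first term in the expectation contributes $o(1)$ by (3). The subtracted term contributes at least $\tau-o(1)$ by (5). Thus $\|w\|\to0$ in probability, contradicting (A.5).

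Finally, if $d=\infty$, choose $D\ge2$ with $(a_0-a)(D+1)>\gamma$, and then choose $K$ with $I_{D,K}>0$. The second term in (6) is then $o(p/n)$. ∎

### A.4 | Proof of Theorem 2

**Upper bounds.** Here $a_0=1$ and $a=0$. Part (a) follows from Theorem 1, with $D=d-1$ and $K=d$ when $d$ is finite.

For (b), take $D=\lfloor\gamma\rfloor$ and $K$ large. The bias in (A.4) is then $o_P(\sqrt{p/n})$. Put $U_0=(\mathbb P_n-E)\Xi$.

Since $\operatorname{var}(X^\top AX)=2\|A\|_F^2$ for symmetric $A$, the Cauchy–Schwarz inequality gives $\|S_t-I_p\|_F\le C$. Hence $H^{-1}-\Pi/I_{D,K}$ has bounded Frobenius norm. The covariance of $\Xi$ has bounded operator norm, so $(H^{-1}-\Pi/I_{D,K})U_0=O_P(n^{-1/2})$. By (A.2),

$$\hat\delta=U_0/I_{D,K}+o_P(\sqrt{p/n}).$$

Given $\alpha_0$, the variable $n\|U_0\|^2/p$ has mean $E\|\Xi\|^2/p+o(1)$. Its variance is at most

$$C\{E\|\Xi\|^4/n+\|\operatorname{cov}\Xi\|_F^2\}/p^2=O(1/n+1/p).$$

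Put $\Psi_t=\sum_{D<k\le K}c_{tk}h_k$. Lemma 1, with $\xi=1_t(W^\circ)^i$ for $i=0,1,2$, gives

$$E\|\Xi\|^2/p\le\sigma^2I_{D,K}+\sum_t\pi_tE\{R_t(Z)^2\Psi_t'(Z)^2\}+o_P(1).$$

The Hermite recurrence bounds each expectation on the right by $C_K\sum_{l>J}l^Kc_{tl}^2$. For smooth links this tends to zero as $J\to\infty$. Choosing $K$ and then $J$ large proves the upper bound in (b).

**A family of study laws.** Fix $\sigma_1\in(0,\sigma)$, an integer $D$ and $\omega>0$. Let $H_{\mathbf k}$ be the orthonormal Hermite polynomials on $\mathbb R^p$. With independent standard normal coefficients $\zeta_{t\mathbf k}$, put

$$b_t(x)=1\{\|x\|^2\le2p\}\,(\omega p^{-D})^{1/2}\sum_{|\mathbf k|\le D}\zeta_{t\mathbf k}H_{\mathbf k}(x).$$

Given the coefficients, let $X$, $T$ and $Z$ be independent, and let $W=b_T(X)+\sigma_1Z$. Mehler's formula states that

$$\sum_{\mathbf k}s^{|\mathbf k|}H_{\mathbf k}(x)^2=(1-s^2)^{-p/2}\exp\{s\|x\|^2/(1+s)\}.$$

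Taking $s=1/p$ shows that each $b_t(x)$ is centered normal with variance at most $C\omega$. Also, $E\exp(\sigma_1|Z|/B)\le E\exp(|Z|/2)<1.6$. By Markov's inequality, the probability that the coefficients violate Assumption 2 tends to zero with $\omega$, uniformly in $p$. It therefore suffices to bound the success probability averaged over the coefficients.

Condition on all $(X_i,T_i)$. With probability tending to one, every $\|X_i\|^2\le2p$, and we work on this event. Given $\alpha_0$, the response vector is Gaussian with mean $\{f_{T_i}(\alpha_0^\top X_i)\}_i$. Its covariance $\Sigma\succeq\sigma_1^2I_n$ does not depend on $\alpha_0$.

Suppose that $y_i=P_{T_i}(X_i)+y_i'$ for polynomials $P_t$ of degree at most $D$. Then

$$y^\top\Sigma^{-1}y\le\|y'\|^2/\sigma_1^2+(p^D/\omega)\sum_tEP_t(X)^2. \tag{A.6}$$

Indeed, $\Sigma=\Lambda\Lambda^\top$, where $\Lambda$ maps the standardized errors and the coefficients $\zeta$ to $(W_i)_i$. The left side of (A.6) is the smallest squared norm of a preimage of $y$, and the right side is the squared norm of one preimage.

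Generate $\alpha_0$ as follows. Draw a uniform $\alpha_*$ and a vector $\delta\sim N\{0,s^2(I_p-\alpha_*\alpha_*^\top)\}$, where $ps^2\to0$. Put $\alpha_0=(\alpha_*+\delta)/\|\alpha_*+\delta\|$, which is uniform by symmetry. Reveal $\alpha_*$ to the procedure. When $\|\delta\|$ and $\|\beta-\alpha_0\|$ are $o(1)$, the vector $\beta/(\beta^\top\alpha_*)-\alpha_*$ is within $\{1+o(1)\}\|\beta-\alpha_0\|$ of $\delta$. It thus suffices to prove the lower bounds for $\delta$.

**Lower bound in (a).** For finite $d$, take $D=d$, $\sigma_1=\sigma/2$, a small fixed $\omega$, and $s^{-2}=\min(n,p^d)$. Then $ps^2$ is of order $r_n$. We have

$$E\{f_t(\alpha_0^\top X)-f_t(\alpha_*^\top X)\}^2=2\sum_kc_{tk}^2\{1-(\alpha_0^\top\alpha_*)^k\}\le C\|\delta\|^2.$$

Apply (A.6) to the difference of the two mean vectors, assigning all of it either to $y'$ or to the polynomials. Averaged over the design, the Kullback–Leibler divergence from the law at $\alpha_*$ is at most $Cs^{-2}\|\delta\|^2$. The conditional mutual information $\mathcal I$ between $\delta$ and the responses is therefore at most $Cp$.

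A ball of squared radius $cps^2$ has prior mass at most $\varpi=(Cc)^{(p-1)/2}$. By Fano's inequality, $\ell$ such balls chosen from the data contain $\delta$ with probability at most $(\mathcal I+\log2)/\log\{1/(\ell\varpi)\}$. This is below $1/4$ when $c$ is small and $\log\ell=o(p)$.

The same argument with $b_t=0$ and $s^{-2}=n$ gives the bound $cp/n$ in a randomized trial. It also covers $d=\infty$.

**Lower bound in (b).** Take $D=\lfloor\gamma\rfloor$, $\omega=1/\log p$ and $s^2=A_0/n$, where $A_0$ is a large constant. Put $z_i^*=\alpha_*^\top X_i$. Taylor's theorem gives

$$f_{T_i}(\alpha_0^\top X_i)=f_{T_i}(z_i^*)+f'_{T_i}(z_i^*)\,\delta^\top X_i+\varrho_i,$$

where $\sum_i\varrho_i^2$ has expectation $O\{n(ps^2)^2\}=O(p^2/n)$. This tends to zero because $\gamma>2$. Since $\Sigma\succeq\sigma_1^2I_n$, Pinsker's inequality shows that deleting the $\varrho_i$ changes the joint law of $\delta$ and the data by $o(1)$ in total variation.

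In the resulting linear model, the posterior of $\delta$ is Gaussian on $\alpha_*^\perp$. Denote its covariance by $V$. Split $f_t'$ into its Hermite part of degree at most $D-1$ and a remainder $\tilde f_t$. Then $\sum_t\pi_tE\tilde f_t(Z)^2=I_{D,\infty}$. Apply (A.6) to $y_i=f'_{T_i}(z_i^*)v^\top X_i$, and sum over $v$ in an orthonormal basis of $\alpha_*^\perp$. This gives

$$\operatorname{tr}V^{-1}\le\frac{pn}{A_0}+\frac1{\sigma_1^2}\sum_i\tilde f_{T_i}(z_i^*)^2\|X_i\|^2+Cp^{D+1}\log p.$$

The last term is $o(pn)$ because $D<\gamma$. By the law of large numbers, the mean eigenvalue $\bar x$ of $V^{-1}$ satisfies

$$\bar x\le n\{I_{D,\infty}/\sigma_1^2+1/A_0+o_P(1)\}.$$

For any $\lambda>0$, Markov's inequality bounds the posterior mass of any ball of radius $R$ by

$$e^{\lambda R^2/2}\det(I+\lambda V)^{-1/2}\le e^{\lambda R^2/2}(1+\lambda/\bar x)^{-(p-1)/2}.$$

The second step uses the convexity of $x\mapsto\log(1+\lambda/x)$. With $\eta'=\eta/2$, $R^2=(1-\eta')(p-1)/\bar x$ and $\lambda=\eta'\bar x$, the bound is at most $\exp\{-\eta'^2(p-1)/4\}$. A union of $\exp\{o(p)\}$ such balls therefore has posterior mass tending to zero. Taking $\sigma_1$ close to $\sigma$ and $A_0$ large completes the proof. ∎

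### A.5 | Proof of Proposition 1

Let $\Omega$ be a $p\times3$ matrix with independent $N(0,I_p/p)$ columns $\omega_1,\omega_2,\omega_3$. Put $s=\|\omega_1\|$ and $\alpha_0=\omega_1/s$. Let $T$ be independent of $X$, and let $W=f_T(\omega_2^\top X)+f_T(\omega_3^\top X)$.

Then $\alpha_0$ is uniform and independent of $s$ and the study law. With probability tending to one, all three columns have norm in $[1/2,2]$. On that event, Assumption 2 holds for large $\sigma$ and $B$.

The response is $Y=\sum_{i\le3}f_T(\omega_i^\top X)$. Because $d\le2$, it depends on $\Omega$ only through $\Omega(1,1,1)^\top$ and $\Omega\Omega^\top$. Multiplying $\Omega$ on the right by a rotation about the axis $(1,1,1)$ changes neither the data nor the law of $\Omega$. We may therefore average the success probability over the angle of rotation, with the list held fixed.

Since $\Omega^\top\Omega\to I_3$ in probability, the rotated index is within $o_P(1)$ of a uniform point on a circle of radius $\sqrt{2/3}$. A ball of radius $1/(4\ell)$ covers less than a fraction $1/(4\ell)$ of that circle. The averaged success probability is thus at most $1/4+o(1)$, which proves the claim. ∎

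### A.6 | Proof of Corollary 1

(a) Condition on $\alpha_0$ and the observational data. For each $\beta$, the sets $\{(x,t):t=\mathcal D(x)\}$ form a class whose VC dimension is bounded in terms of $\kappa$ and $L$. The weighted outcomes have a square-integrable envelope, and there are at most $\ell$ directions. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) shows that the values of all these rules are estimated uniformly to within $O_P(m^{-1/2})$.

The class contains the optimal step function evaluated at $\hat\beta^\top x$. Its regret is at most

$$2E\max_t|f_t(\alpha_0^\top X)-f_t(\hat\beta^\top X)|\le C\|\hat\beta-\alpha_0\|.$$

Together with Theorem 1, this proves (a).

(b) Any rule based on $\beta^\top X$ has regret at least

$$\Delta(\rho)=E\max_tf_t(Z)-E\max_tE\{f_t(Z)\mid Z'\},$$

where $(Z,Z')$ is standard bivariate normal with correlation $\rho=\beta^\top\alpha_0$. The function $\Delta$ is continuous. It is positive for $|\rho|<1$, because $Z$ given $Z'$ has full support and no treatment is always optimal.

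By (a), the chosen direction is therefore within $2\tau$ of $\pm\alpha_0$ with probability tending to one. Solutions of (3) and (4) are preserved by $(\beta,\theta_{tl})\mapsto(-\beta,(-1)^l\theta_{tl})$. The uniqueness in Step 2 of Section A.3 now gives the result.

(c) The mutual information between $\alpha_0$ and the trial data is at most $m\sum_t\pi_t'Ef_t(Z)^2/(2\sigma^2)$. Let $\alpha$ and $\alpha'$ be independent draws from the posterior. Under the uniform law, $\exp\{p(v^\top\alpha)^2/4\}$ has mean at most $\sqrt2$ for every unit $v$. The variational formula for relative entropy therefore bounds the overall mean of $(\alpha^\top\alpha')^2$ by $C(m+1)/p\to0$.

Let $\bar f_t(x)$ be the posterior mean of $f_t(\alpha_0^\top x)$. As a function of a new $X$, it has mean $c_{t0}$ and variance $\sum_{k\ge1}c_{tk}^2\,\mathsf E(\alpha^\top\alpha')^k$. The expectation of this variance over the trial data tends to zero. The posterior value of any rule is at most $E\max_t\bar f_t(X)$, whose expectation is therefore $\max_tc_{t0}+o(1)$. Since $\max_tc_{t0}$ is the value of the best single treatment, this proves (c). ∎
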